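\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mN}{\bm{N}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\clK}{\mathfrak{K}}
\newcommand{\clF}{\mathfrak{F}}
\newcommand{\KTG}{K_{TG}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

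\title{Fractional agglomerates and near-optimal two-level coarsening\\ in algebraic multigrid for systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kogler and Sch\"oberl bound the two-grid constant of aggregation based algebraic multigrid for systems by local eigenvalue problems.
Their criterion is only sufficient, and it does not control the size of the coarse grid.
This paper replaces it by a convex criterion for weighted, overlapping agglomerates, which every coarsening with two-grid constant $\sigma$ satisfies with threshold $\sigma$.
Conversely, if the criterion holds with total weight $m$ on $n$ vertices, there is an ordinary coarsening with two-grid constant at most $(2+\eps)\sigma$ and $O(m\ln(en/m))$ agglomerates, where the implied constant depends only on $\eps$ and the block size.
The factor $2$ is optimal, and so is the logarithm if the block size may grow.
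For fixed $\eps$ and block size, such a coarsening is found by rounding the solution of one semidefinite program of polynomial size.
A variant needs no kernel vectors.
For a clamped lattice of hinged bodies, the local criterion leaves almost all vertices unmerged at every fixed threshold, while the new one reaches any coarsening ratio with a two-grid constant independent of $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Aggregation is a standard way to build the coarse spaces of algebraic multigrid (AMG) methods, see \cite{VMB} and the survey \cite{XZ}.
The vertices of a mesh are grouped into agglomerates, and each agglomerate carries a few coarse basis functions, such as the rigid body modes in elasticity.
For scalar problems, Napov and Notay \cite{NN11,NN12} bounded the two-grid constant $\KTG$ by a quality measure of the individual agglomerates and built a coarsening algorithm around it.
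Kogler and Sch\"oberl \cite{KS} obtained such a bound for systems.
Their main result, \cite[Theorem 5.1]{KS}, gives $\KTG\le\sigma$ whenever every agglomerate passes a local eigenvalue test with threshold $\sigma$.
It gives no information on how many agglomerates this takes.
They report that coarsening can stall, and they add a stabilization term that avoids this in their experiments.

In this paper we prove a two-level theorem for systems that controls convergence and coarse grid size together.
Its hypothesis allows agglomerates to overlap and to carry weights, and it asks for an approximation property only on average.
It is implied by the test of \cite{KS}, and indeed by the conclusion $\KTG\le\sigma$ itself.
If it holds with threshold $\sigma$ and total weight $m$, on $n$ vertices with $k$ unknowns each, then Theorem \ref{thm:main} gives, for every $\eps>0$, an ordinary coarsening with
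\[
  \KTG\le(2+\eps)\sigma
  \qquad\text{and at most}\qquad
  m+\bigl(1+405\,k\max\{\eps^{-1},\eps^{-3}\}\bigr)\,m\ln\frac nm
\]
agglomerates.
The criterion is therefore necessary, and it is sufficient up to these two losses.
The factor $2$ cannot be lowered even for $k=1$.
The term $m\ln(n/m)$ is optimal, including its leading constant, if $k$ may grow, and it cannot be replaced by $O(m)$ for $k=2$.

Because the criterion is convex, it leads to an algorithm that competes with \emph{every} coarsening (Theorem \ref{thm:alg}).
This applies to any symmetric nonnegative matrix, with or without edge matrices.
A variant, with a larger constant or more functions per agglomerate, also finds the coarse basis functions when no kernel vectors are known.
The gain over the local test is unbounded: Theorem \ref{thm:hinge} gives an auxiliary matrix of planar elasticity type on which the stabilized test stalls, although square agglomerates of any fixed size work.

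Local quality measures have been developed further for weighted matchings in \cite{DDFZ}, and for local spectral coarse spaces with block smoothers in \cite{KSA}.
These results bound the convergence rate for the agglomerates at hand and do not compare their number with the smallest possible one.
The best coarse space of a given dimension is spanned by eigenvectors \cite{XZ,BCKFH}, but its prolongation is in general dense.
Adaptive methods \cite{aSA} compute local basis functions from test vectors, and \cite{Loukas} coarsens graphs with control of the spectral error.
We know of no earlier approximation guarantee for the choice of agglomerates for systems.
Our proof combines the rounding of fractional covers and facility location problems \cite{Lovasz,LV,Young} with the barrier potential of Batson, Spielman and Srivastava \cite{BSS}.
It is closest to Young's method \cite{Young}, in which the cost is a number and not a matrix inequality.
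The algorithm also uses volume sampling \cite{DRVW,DW}.

The results concern two levels and unsmoothed prolongations, and the agglomerates need not be connected.
The semidefinite program has polynomial size only for fixed block size and accuracy, and the degree is high.
We do not propose it as a practical setup phase.
Corollary \ref{cor:local} gives a version of linear cost, which competes only with coarsenings that pass the test of \cite{KS}.

\paragraph{Outline}
Section \ref{sec:pre} fixes the notation and recalls the local criterion.
The main theorem is proved in Section \ref{sec:frac} and turned into an algorithm in Section \ref{sec:alg}.
Section \ref{sec:ex} contains the examples.

\section{Preliminaries}\label{sec:pre}

Let $\mcV=\{1,\dots,n\}$ be the set of vertices.
A vector $\vv\in(\R^k)^n$ has one entry $\vv_i\in\R^k$ per vertex.
For a symmetric nonnegative matrix $X$ we write $\norm{v}_X^2=v^TXv$, and inequalities between symmetric matrices refer to their quadratic forms.
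The Euclidean norm is $|\cdot|$, and $X^\dagger$ is the pseudo inverse.

Throughout, $\mA\ge0$ is a symmetric matrix with $k\times k$ blocks, and $\mD\ge0$ is block diagonal with blocks $D_i$.
Unless stated otherwise, $\mD$ is the block diagonal of $\mA$, although Theorems \ref{thm:main} and \ref{thm:alg} do not use this.
Kernel vectors are described by invertible matrices $B_i\in\R^{k\times k}$: they are the vectors $(B_iw)_{i\in\mcV}$ with $w\in\R^k$.
For scalar problems $B_i=1$.
For elasticity, $B_iw$ consists of the displacement and the rotation of the rigid body mode $w$ at vertex $i$.

\begin{definition}[candidates]
A \emph{candidate} $\alpha$ consists of a nonempty set $C_\alpha\subseteq\mcV$ and a space $V_\alpha$ of vectors supported in $C_\alpha$.
It is a \emph{Dirichlet candidate} if $V_\alpha=\{0\}$.
Its error matrix $\mN_\alpha$ is defined by
\[
  \norm{\vv}_{\mN_\alpha}^2=\min_{\vw\in V_\alpha}\sum_{i\in C_\alpha}\norm{\vv_i-\vw_i}_{D_i}^2 .
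\]
The \emph{kernel class} $\clK$ consists of the Dirichlet candidates and of those for which $V_\alpha$ is the space of all kernel vectors restricted to $C_\alpha$.
For $\ell\ge k$, the \emph{free class} $\clF_\ell$ consists of all candidates with $\dim V_\alpha\le\ell$.
When working in $\clK$ we set $\ell=k$.
\end{definition}

Both classes are closed under restriction of a candidate to a subset of its vertices.
Both contain the \emph{exact singletons}, which consist of one vertex with all of its $k$ unknowns and have error zero.

\begin{definition}[coarsening]
A \emph{coarsening} is a family of candidates whose sets partition $\mcV$.
The union of its Dirichlet candidates is denoted by $\mcD$.
The other candidates are its \emph{agglomerates}, and their number is its \emph{size}.
Its error matrix is $\mN=\sum_\alpha\mN_\alpha$, and $\KTG\in[0,\infty]$ is the smallest constant with $\mN\le\KTG\mA$.
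\end{definition}

If $\mP$ is a prolongation with range $\bigoplus_\alpha V_\alpha$, then $\norm{\vv}_{\mN}=\min_{\vw}\norm{\vv-\mP\vw}_{\mD}$.
In particular $\mN\le\mD$.
In the class $\clK$, $\mP$ is the tentative prolongation and $\KTG$ is the constant estimated in \cite{KS}.
Suppose that $\mA$ is positive definite, that the coarse space is a proper subspace, and that the smoother is convergent with a symmetrization between $c_1\mD$ and $c_2\mD$.
Then the two-grid method contracts in the energy norm by exactly $1-1/K$ for some $K\in[c_1\KTG,c_2\KTG]$, see \cite{FVZ}.
The passage from an auxiliary matrix to an equivalent finite element matrix is \cite[Lemma 5.1]{KS}.

Following \cite{KS}, we call $\mA$ an \emph{auxiliary matrix} if
\[
  \norm{\vv}_{\mA}^2=\sum_{i\in\mcV}e_i(\vv),\qquad
  e_i(\vv)=\norm{\vv_i}_{M^i}^2+\frac12\sum_{j\ne i}\norm{Q^{ij}\vv_i-Q^{ji}\vv_j}_{E^{ij}}^2 ,
\]
with vertex matrices $M^i\ge0$, edge matrices $E^{ij}=E^{ji}\ge0$, and invertible $Q^{ij}$ such that $Q^{ij}B_i=Q^{ji}B_j$.
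For $C\subseteq\mcV$, let $\norm{\vv}_{\mA_C}^2$ be the minimum of $\sum_{i\in C}e_i$ over all vectors that agree with $\vv$ on $C$.
This is the stabilized local energy of \cite{KS}.
Clearly $\mA_{\mcV}=\mA$, and
\begin{equation}\label{eq:super}
  \mA_{C_1}+\dots+\mA_{C_s}\le\mA_\Omega\qquad\text{for disjoint } C_1,\dots,C_s\subseteq\Omega .
\end{equation}
Let $\mu_g(\alpha)$ be the smallest constant with $\mN_\alpha\le\mu_g(\alpha)\mA_{C_\alpha}$.

\begin{theorem}[{\cite[Theorem 5.1]{KS}}]\label{thm:ks}
Let $\mA$ be an auxiliary matrix.
For a coarsening in $\clK$ whose Dirichlet candidates are single vertices, $\KTG\le\max_\alpha\mu_g(\alpha)$.
\end{theorem}

If this maximum is at most $\sigma$, we say that the coarsening \emph{passes the local test} with threshold $\sigma$.
This is the case $\delta=1$ of \cite{KS}; their test with $\delta=0$ is more restrictive.

\section{Fractional Coarsening}\label{sec:frac}

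\begin{definition}[fractional coarsening]
A \emph{fractional coarsening} $t$ assigns weights $t_\alpha>0$ to finitely many candidates such that
\begin{equation}\label{eq:pu}
  \sum_{\alpha:\,i\in C_\alpha}t_\alpha=1\qquad\forall i\in\mcV .
\end{equation}
Its size $|t|$ is the total weight of the candidates that are not Dirichlet candidates.
Its measure $\mu_f(t)$ is the smallest constant with
\[
  \mN_t:=\sum_\alpha t_\alpha\mN_\alpha\le\mu_f(t)\,\mA .
\]
\end{definition}

A coarsening is a fractional coarsening with unit weights, and then $\mu_f=\KTG$.
The conditions $|t|\le m$ and $\mu_f(t)\le\sigma$ are convex in $t$.

\begin{remark}\label{rem:trim}
It is enough to have ``$\ge$'' in (\ref{eq:pu}).
Excess weight at a vertex $i$ can be moved from candidates containing $i$ to their restrictions to $C_\alpha\setminus\{i\}$, or dropped if that set is empty.
This increases neither $|t|$ nor $\mN_t$.
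\end{remark}

We want to replace $t$ by an ordinary coarsening.
All error matrices vanish on $\ker\mD$.
In this section we therefore work modulo $\ker\mD$, so that $\mD$ is an inner product.
Let $\Pi_\alpha$ be the $\mD$-orthogonal projection onto $V_\alpha$.
The first lemma shows that only a space of small dimension needs attention.

\begin{lemma}\label{lem:low}
Let $t$ be a fractional coarsening in $\clK$ or $\clF_\ell$, and let $\theta>0$.
Let $W$ be spanned by the eigenvectors of $\mN_t\vv=\lambda\mD\vv$ with $0<\lambda<1/(1+\theta)$.
Then
\[
  \dim W\le\frac{1+\theta}{\theta}\,\ell\,|t| .
\]
If the error matrix $\mN$ of a coarsening vanishes on $\ker\mN_t$ and satisfies $\mN\le u\mN_t$ on $W$, then $\mN\le(u+1+\theta)\mN_t$ on the whole space.
\end{lemma}
\begin{proof}
We have $\norm{\vv}_{\mN_\alpha}^2=\sum_{i\in C_\alpha}\norm{\vv_i}_{D_i}^2-\norm{\Pi_\alpha\vv}_{\mD}^2$, so (\ref{eq:pu}) gives
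\[
  \norm{\vv}_{\mD}^2-\norm{\vv}_{\mN_t}^2=\sum_\alpha t_\alpha\norm{\Pi_\alpha\vv}_{\mD}^2 .
\]
Hence the eigenvalues lie in $[0,1]$, and taking traces shows $\sum_j(1-\lambda_j)\le\ell|t|$.
Each eigenvalue belonging to $W$ contributes at least $\theta/(1+\theta)$ to this sum, which proves the first claim.

Now write $\vv=\vv_0+\vw+\bm z$ with $\vv_0\in\ker\mN_t$, $\vw\in W$, and $\bm z$ in the span of the remaining eigenvectors.
By $\mN\le\mD$ and the Cauchy--Schwarz inequality,
\[
  \norm{\vv}_{\mN}\le\norm{\vw}_{\mN}+\norm{\bm z}_{\mD}
  \le\sqrt u\,\norm{\vw}_{\mN_t}+\sqrt{1+\theta}\,\norm{\bm z}_{\mN_t}
  \le\sqrt{u+1+\theta}\,\norm{\vv}_{\mN_t}. \qedhere
\]
\end{proof}

On $W$ we use the barrier potential $\Phi(X)=\tr(uI-X)^{-1}$ of \cite{BSS}.
It is convex and increasing on the symmetric matrices $X<uI$.
Estimates of the following type are standard, compare \cite{LS}.

\begin{lemma}\label{lem:barrier}
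Let $0<\eta<1$, $\gamma=(1+\eta)/(1-\eta)$, $X<uI$ and $Y=(uI-X)^{-1}$.
If $F,G\ge0$ and $\tr Y(F+\gamma G)\le\eta$, then $X+F-\gamma G<uI$ and
\[
  \Phi(X+F-\gamma G)\le\Phi(X)+\frac{\tr Y^2(F-G)}{1-\eta}.
\]
\end{lemma}
\begin{proof}
Let $H\ge0$ with $\tr YH\le\eta$, and set $\tilde H=Y^{1/2}HY^{1/2}$.
Then $0\le\tilde H\le\eta I$, so that $(I-\tilde H)^{-1}\le I+\tilde H/(1-\eta)$ and $(I+\tilde H)^{-1}\le I-\tilde H/(1+\eta)$.
It follows that $X+H<uI$ and
\[
  \Phi(X+H)\le\Phi(X)+\frac{\tr Y^2H}{1-\eta},\qquad
  \Phi(X-H)\le\Phi(X)-\frac{\tr Y^2H}{1+\eta}.
\]
As $\gamma/(1+\eta)=1/(1-\eta)$, this settles the cases $F=0$ and $G=0$.
Otherwise let $s=\tr YF/\tr Y(F+\gamma G)\in(0,1)$.
Both $F/s$ and $\gamma G/(1-s)$ are admissible choices of $H$, and
\[
  X+F-\gamma G=s\Bigl(X+\frac Fs\Bigr)+(1-s)\Bigl(X-\frac{\gamma G}{1-s}\Bigr).
\]
The claim follows from convexity.
\end{proof}

We can now prove the main result.
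Set
\[
  c_{\eps,\ell}=1+405\,\ell\max\{\eps^{-1},\eps^{-3}\},
\]
and read $m\ln(n/m)$ as zero for $m=0$.

\begin{theorem}\label{thm:main}
Let $t$ be a fractional coarsening in $\clK$ or $\clF_\ell$ with $|t|\le m\le n$, and let $\eps>0$.
Then there is a coarsening in the same class, of size at most
\begin{equation}\label{eq:size}
  m+c_{\eps,\ell}\,m\ln\frac nm ,
\end{equation}
whose error matrix satisfies $\mN\le(2+\eps)\mN_t$.
In particular,
\[
  \KTG\le(2+\eps)\,\mu_f(t).
\]
Each of its agglomerates is an exact singleton or the restriction of a candidate of $t$.
\end{theorem}
\begin{proof}
If $|t|=0$, then $\mN_t=\mD$ and we take $\mcD=\mcV$.
Assume $|t|>0$ and set
\[
  \theta=\frac{\min\{\eps,1\}}4,\qquad \eta=\frac{\theta}{2+\theta},\qquad
  \gamma=\frac{1+\eta}{1-\eta}=1+\theta,\qquad u=\gamma+\frac\eps2 .
\]
Split the error of each candidate into vertex contributions,
\[
  \mN_\alpha=\sum_{i\in C_\alpha}\mZ_{i\alpha},\qquad
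  \norm{\vv}_{\mZ_{i\alpha}}^2=\norm{(\vv-\Pi_\alpha\vv)_i}_{D_i}^2 .
\]
Each $\mZ_{i\alpha}$ vanishes on $\ker\mN_t$, because $t_\alpha\mZ_{i\alpha}\le\mN_t$.
The restriction of $\alpha$ to a set $T\subseteq C_\alpha$ has error matrix at most $\sum_{i\in T}\mZ_{i\alpha}$, because its space contains the restriction of $\Pi_\alpha\vv$.

Let $W$ be the space of Lemma \ref{lem:low}.
Let $Z_{i\alpha}$ be the matrix of the form $\mZ_{i\alpha}$ in an $\mN_t$-orthonormal basis of $W$, and put
\[
  \bar Z_i=\sum_{\alpha:\,i\in C_\alpha}t_\alpha Z_{i\alpha},\qquad\text{so that}\qquad \sum_{i\in\mcV}\bar Z_i=I .
\]
If $W=\{0\}$, all traces below are zero.

\emph{The state.}
We build the coarsening in steps.
Let $R$ be the set of vertices not yet assigned and $a$ the number of agglomerates formed so far.
An assigned vertex has a charge $Z_i$, which is zero if it was made an exact singleton and $Z_{i\alpha}$ if it was put in a restriction of $\alpha$.
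We maintain
\[
  X:=\sum_{i\notin R}Z_i+\gamma\sum_{i\in R}\bar Z_i<uI .
\]
Write $Y=(uI-X)^{-1}$ and
\[
  \Lambda=|t|+\frac{2(1+\gamma)}{\eta}\,\Phi(X).
\]
At the start $R=\mcV$, $X=\gamma I$ and $\Phi(X)=2\dim W/\eps$.
By Lemma \ref{lem:low} and $\theta\le1/4$, the initial value of $\Lambda$ is
\begin{equation}\label{eq:lam0}
  \Lambda_0\le\Bigl(1+\frac{4(2+\theta)^2(1+\theta)\,\ell}{\theta^2\eps}\Bigr)|t|\le c_{\eps,\ell}\,m .
\end{equation}

\emph{The moves.}
For each candidate $\alpha$ of $t$, give the vertex $i\in C_\alpha\cap R$ the load
\[
  b_{i\alpha}=\eta^{-1}\tr Y(Z_{i\alpha}+\gamma\bar Z_i).
\]
The load of a set is the sum of the loads of its vertices.
Divide $C_\alpha\cap R$ into single vertices, and merge two pieces as long as there are two whose loads add up to at most $1$.
Each resulting piece is either \emph{light}, with load at most $1$, or \emph{heavy}, and then it is a single vertex.
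At most one piece has load at most $1/2$.
So there are at most $1+2\sum_ib_{i\alpha}$ pieces, of which at most $\sum_ib_{i\alpha}$ are heavy.

Each piece $T$ of each $\alpha$ defines a possible move, which removes $T$ from $R$.
If $T$ is light, the move adds the restriction of $\alpha$ to $T$ to the coarsening.
If $T$ is heavy, it adds an exact singleton.
Light moves preserve $X<uI$ by Lemma \ref{lem:barrier}, and heavy moves can only decrease $X$.

Write $\Delta$ for the change of a quantity under a move.
We claim that, summing over all moves $(\alpha,T)$,
\begin{equation}\label{eq:drift}
  \sum t_\alpha\,\Delta|R|=-|R|,\qquad
  \sum t_\alpha\,\Delta a\le\Lambda,\qquad
  \sum t_\alpha\,\Delta\Lambda\le0 .
\end{equation}
The first relation follows from (\ref{eq:pu}).
For the second, note that light pieces of Dirichlet candidates do not increase $a$.
Therefore
\[
  \sum t_\alpha\,\Delta a\le|t|+2\sum_\alpha t_\alpha\sum_{i\in C_\alpha\cap R}b_{i\alpha}
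  =|t|+\frac{2(1+\gamma)}\eta\sum_{i\in R}\tr Y\bar Z_i\le\Lambda .
\]
For the third, let $R'=\{i\in R:\gamma\tr Y\bar Z_i\le\eta\}$.
Every move satisfies
\begin{equation}\label{eq:move}
  \Delta\Phi\le\frac1{1-\eta}\sum_{i\in T\cap R'}\tr Y^2(Z_{i\alpha}-\bar Z_i).
\end{equation}
Indeed, a light piece lies in $R'$, and Lemma \ref{lem:barrier} applies with $F=\sum_{i\in T}Z_{i\alpha}$ and $G=\sum_{i\in T}\bar Z_i$.
For a heavy piece $\{i\}$ with $i\in R'$, it applies with $F=0$ and $G=\bar Z_i$, and $\tr Y^2Z_{i\alpha}\ge0$.
For a heavy piece outside $R'$, the sum is empty and $\Delta\Phi\le0$ by monotonicity.
Multiply (\ref{eq:move}) by $t_\alpha$ and sum over all moves.
The right hand side becomes zero, since $\sum_{\alpha:\,i\in C_\alpha}t_\alpha(Z_{i\alpha}-\bar Z_i)=0$ for each $i\in R'$.
This proves (\ref{eq:drift}).

\emph{The choice of a move.}
Consider
\[
  \Psi=a+\min_{s\ge0}\bigl(s\Lambda+e^{-s}|R|\bigr).
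\]
Suppose that $|R|>\Lambda$.
Then the minimum is attained at $s=\ln(|R|/\Lambda)>0$.
Using the same $s$ after a move shows
\[
  \Delta\Psi\le\Delta a+s\,\Delta\Lambda+\frac{\Lambda}{|R|}\,\Delta|R| .
\]
By (\ref{eq:drift}) we get $\sum t_\alpha\Delta\Psi\le0$, so some move does not increase $\Psi$.
We carry out that move, recompute the loads and pieces, and repeat.

After at most $n$ moves we have $|R|\le\Lambda$.
The minimum is then attained at $s=0$, and $\Psi=a+|R|$.
We make all remaining vertices exact singletons.
The size of the resulting coarsening is the last value of $\Psi$, which is at most the initial value.
Choosing $s=\ln(n/m)$ in the latter and using (\ref{eq:lam0}) gives (\ref{eq:size}).

Finally, $\mN$ is bounded by a sum of matrices $\mZ_{i\alpha}$, so it vanishes on $\ker\mN_t$.
On $W$ its matrix is at most $\sum_iZ_i\le X<uI$.
Lemma \ref{lem:low} yields $\mN\le(2+2\theta+\eps/2)\mN_t\le(2+\eps)\mN_t$.
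\end{proof}

\begin{remark}
The theorem is not restricted to aggressive coarsening.
Let $n/m=\tau>1$.
Since $c_{\eps,\ell}\to1$ as $\eps\to\infty$, there is an $\eps$, depending only on $\tau$ and $\ell$, with $(1+c_{\eps,\ell}\ln\tau)/\tau<1$.
The number of vertices is then reduced by a fixed factor.
\end{remark}

Theorem \ref{thm:ks} needs one coarsening that works for all vectors.
By duality, it is now enough to treat each family of test vectors on average, with a coarsening that may depend on the family.

\begin{corollary}
Let $m\le n$ and $\sigma,\eps>0$.
Suppose that for every finite family $\vv^1,\dots,\vv^h$ there is a coarsening in $\clK$ of size at most $m$ with
$\sum_j\norm{\vv^j}_{\mN}^2\le\sigma\sum_j\norm{\vv^j}_{\mA}^2$.
Then there is a coarsening in $\clK$ of size at most (\ref{eq:size}) with $\KTG\le(2+\eps)\sigma$.
\end{corollary}
\begin{proof}
There are finitely many coarsenings in $\clK$ of size at most $m$.
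For each matrix $X\ge0$ of trace one, one of them satisfies $\tr X(\mN-\sigma\mA)\le0$.
By the minimax theorem, some convex combination $t$ of them satisfies $\mN_t\le\sigma\mA$.
Apply Theorem \ref{thm:main} to $t$.
\end{proof}

\section{A Coarsening Algorithm}\label{sec:alg}

The proof of Theorem \ref{thm:main} is a deterministic procedure.
Apart from one eigendecomposition, it takes a number of arithmetic operations that is polynomial in $kn$, $\ell$ and the number of candidates of $t$.
It remains to find $t$ without listing all subsets of $\mcV$.
The idea is to determine the coarse approximation on an agglomerate from a few of its unknowns, as in projective clustering \cite{DRVW}.
The next lemma is due to Derezi\'nski and Warmuth \cite{DW}.
We include the proof, since we need it without rank or general position assumptions.
A subscript $S$ selects the rows with indices in $S$.

\begin{lemma}\label{lem:vol}
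Let $X$ be a matrix of rank $r$.
Draw sets $S_1,\dots,S_p$ of $r$ row indices independently, with probabilities proportional to $\det(X_SX_S^T)$.
Then, for every vector $y$,
\[
  \Ex\,\Bigl|y-\frac1p\sum_{j=1}^pXX_{S_j}^\dagger y_{S_j}\Bigr|^2\le\Bigl(1+\frac rp\Bigr)\min_w|y-Xw|^2 .
\]
\end{lemma}
\begin{proof}
For $r=0$ the sets are empty and there is nothing to prove.
Otherwise, let the columns of $U$ be an orthonormal basis of the range of $X$.
By the Cauchy--Binet formula, $S$ has probability $\det(U_S)^2$.
If this is positive, then $XX_S^\dagger=UU_S^{-1}$.
Write $y=Uw+e$ with $U^Te=0$.
Then $y-XX_S^\dagger y_S=e-f_S$, where $f_S=UU_S^{-1}e_S$ is orthogonal to $e$.

Let $U^{(j)}$ be $U$ with its $j$-th column replaced by $e$.
Cramer's rule and the Cauchy--Binet formula give
\[
  \Ex\,(U_S^{-1}e_S)_j=\sum_S\det U_S\,\det U^{(j)}_S=\det(U^TU^{(j)})=0,
\]
so $\Ex f_S=0$.
The entries of $e-f_S$ with index in $S$ vanish.
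For $i\notin S$ we have $\det(U_S)\,(e-f_S)_i=\pm\det(U,e)_{S\cup\{i\}}$.
Each set of $r+1$ rows arises at most $r+1$ times in this way, so
\[
  \Ex\,|e-f_S|^2\le(r+1)\det\bigl((U,e)^T(U,e)\bigr)=(r+1)|e|^2 .
\]
Thus $\Ex|f_S|^2\le r|e|^2$, and averaging $p$ independent copies divides this by $p$.
\end{proof}

\subsection{The semidefinite program}

Fix a threshold $\sigma>0$ and an integer $p\ge1$.
A \emph{root} is a tuple $\beta=(S_1,\dots,S_p)$ of subsets of $\{1,\dots,kn\}$ with at most $\ell$ elements each.
There are at most $(kn+1)^{p\ell}$ roots.
Let $\beta_0$ be the tuple of empty sets.
Let $L_\beta$ be the matrix that maps $\vv$ to the concatenation of the vectors $(\mD^{1/2}\vv)_{S_j}$.
Vertex $i$ will be interpolated from the root $\beta$ by $G_{i\beta}L_\beta\vv$.
In the class $\clK$ we prescribe
\[
  G_{i\beta}=\frac1p\,B_i\,\bigl(X_{S_1}^\dagger,\dots,X_{S_p}^\dagger\bigr),
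\]
where $X\in\R^{kn\times k}$ has the blocks $D_i^{1/2}B_i$.
In the class $\clF_\ell$ the matrices $G_{i\beta}$ are unknowns.
The program is to minimize $\sum_{\beta\ne\beta_0}s_\beta$ subject to
\begin{equation}\label{eq:sdp}
\begin{gathered}
  0\le a_{i\beta}\le s_\beta\le1,\qquad \sum_\beta a_{i\beta}=1\quad\forall i\in\mcV,\\
  \sum_{i,\beta}a_{i\beta}\norm{\vv_i-G_{i\beta}L_\beta\vv}_{D_i}^2\le\Bigl(1+\frac\ell p\Bigr)\sigma\norm{\vv}_{\mA}^2\quad\forall\vv .
\end{gathered}
\end{equation}
For $\clK$ this is a semidefinite program as it stands.
For $\clF_\ell$, use the unknowns $H_{i\beta}=a_{i\beta}G_{i\beta}$ and set $T_{i\beta}\vv=D_i^{1/2}(a_{i\beta}\vv_i-H_{i\beta}L_\beta\vv)$.
By taking Schur complements, the last constraint becomes
\[
  \begin{pmatrix}F_{i\beta}&T_{i\beta}^T\\T_{i\beta}&a_{i\beta}I\end{pmatrix}\ge0,
  \qquad \sum_{i,\beta}F_{i\beta}\le\Bigl(1+\frac\ell p\Bigr)\sigma\mA ,
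\]
with additional symmetric unknowns $F_{i\beta}$.
The feasible values of $(a,s,T,F)$ form a compact set, so the minimum is attained if the program is feasible.
We count the program by its size and assume that it is solved exactly.

\begin{theorem}\label{thm:alg}
Let $\sigma,\eps>0$ and $p\ge1$.
Suppose that $\clK$, or $\clF_\ell$, contains a coarsening of size at most $m\le n$ with $\KTG\le\sigma$, or merely a fractional coarsening with $|t|\le m$ and $\mu_f(t)\le\sigma$.
Then rounding a solution of (\ref{eq:sdp}) gives a coarsening with
\[
  \KTG\le(2+\eps)\Bigl(1+\frac\ell p\Bigr)\sigma .
\]
\begin{enumerate}
\item For $\clK$, it lies in $\clK$ and has size at most $m+c_{\eps,k}\,m\ln(n/m)$.
\item For $\clF_\ell$, it lies in $\clF_{p\ell}$ and has size at most $m+c_{\eps,p\ell}\,m\ln(n/m)$. No kernel vectors are used.
\end{enumerate}
The number $m$ need not be known.
For fixed $k$, $\ell$ and $p$, the size of the program and the cost of the rounding are polynomial in $n$.
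\end{theorem}
\begin{proof}
Let $t$ be the given fractional coarsening.
We first show that (\ref{eq:sdp}) has a feasible point of value at most $m$.
For a candidate $\alpha$, let the columns of $\mP_\alpha$ span $V_\alpha$.
For the agglomerates of the class $\clK$, take the blocks $(\mP_\alpha)_i=B_i$, $i\in C_\alpha$.
Let $X^\alpha$ consist of the rows of $\mD^{1/2}\mP_\alpha$ that belong to $C_\alpha$, with their original indices.
Lemma \ref{lem:vol} defines a probability distribution $\pi_\alpha$ on the roots, which is concentrated on $\beta_0$ for a Dirichlet candidate.
With
\[
  G^\alpha_{i\beta}=\frac1p(\mP_\alpha)_i\bigl((X^\alpha_{S_1})^\dagger,\dots,(X^\alpha_{S_p})^\dagger\bigr),
\]
the lemma reads
\begin{equation}\label{eq:one}
  \sum_\beta\pi_\alpha(\beta)\sum_{i\in C_\alpha}\norm{\vv_i-G^\alpha_{i\beta}L_\beta\vv}_{D_i}^2
  \le\Bigl(1+\frac\ell p\Bigr)\norm{\vv}_{\mN_\alpha}^2 .
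\end{equation}
Set $a_{i\beta}=\sum_{\alpha:\,i\in C_\alpha}t_\alpha\pi_\alpha(\beta)$ and $s_\beta=\max_ia_{i\beta}$.
Then $\sum_\beta a_{i\beta}=1$.
Also $s_\beta\le\sum_\alpha t_\alpha\pi_\alpha(\beta)$, and hence $\sum_{\beta\ne\beta_0}s_\beta\le|t|$.
In $\clK$ we have $G^\alpha_{i\beta}=G_{i\beta}$ whenever $i\in C_\alpha$ and $\pi_\alpha(\beta)>0$.
In $\clF_\ell$, for $a_{i\beta}>0$, let $G_{i\beta}$ be the average of the $G^\alpha_{i\beta}$ with weights $t_\alpha\pi_\alpha(\beta)/a_{i\beta}$.
Multiply (\ref{eq:one}) by $t_\alpha$, sum over $\alpha$, and use the convexity of the squared seminorm.
This gives the last constraint of (\ref{eq:sdp}).

Now take an optimal solution.
We pass to level sets, as in \cite{KT}.
For a root $\beta$ and $0<x<s_\beta$, let $C_{\beta,x}=\{i:a_{i\beta}>x\}$.
For $\beta=\beta_0$, equip this set with the zero space.
Otherwise equip it with the restricted kernel vectors in the case of $\clK$, and with the column space of $(G_{i\beta})_{i\in C_{\beta,x}}$ in the case of $\clF_\ell$.
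The latter has dimension at most $p\ell$.
Each root yields at most $n$ distinct nonempty sets, and we weight each by the length of its interval of values $x$.

Vertex $i$ receives weight $a_{i\beta}$ from the root $\beta$.
So we obtain a fractional coarsening $t'$ with polynomially many candidates and $|t'|\le\sum_{\beta\ne\beta_0}s_\beta\le m$.
The space of $C_{\beta,x}$ contains $(G_{i\beta}L_\beta\vv)_{i\in C_{\beta,x}}$ for every $\vv$.
Therefore (\ref{eq:sdp}) gives $\mu_f(t')\le(1+\ell/p)\sigma$, and Theorem \ref{thm:main} completes the proof.
\end{proof}

In $\clK$, a large $p$ brings the factor in front of $\sigma$ arbitrarily close to $2$.
In $\clF_\ell$, the choice $p=1$ keeps the number of functions per agglomerate and gives the factor $(2+\eps)(\ell+1)$.

\subsection{A local version}

For an auxiliary matrix, the algorithm can be run on patches.

\begin{corollary}\label{cor:local}
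Let $\mA$ be an auxiliary matrix and let $\mcV$ be partitioned into patches $\Omega$.
On each patch, apply the algorithm of Theorem \ref{thm:alg} in the class $\clK$ to $\mA_\Omega$ and the blocks $D_i$, $i\in\Omega$.
The union of the results satisfies $\KTG\le(2+\eps)(1+k/p)\sigma$.

Consider any coarsening that passes the local test with threshold $\sigma$.
Split those of its agglomerates that meet several patches into single vertices, and let $m$ be the resulting size.
Then the computed coarsening has size at most $m+c_{\eps,k}\,m\ln(n/m)$.
\end{corollary}
\begin{proof}
A coarsening that passes the test always exists, since exact singletons do.
After the splitting, it restricts to a coarsening of each patch, of some size $m_\Omega$.
By (\ref{eq:super}), its error matrix on the patch is at most $\sigma\mA_\Omega$.
So Theorem \ref{thm:alg} applies on every patch.
Adding the resulting inequalities and using (\ref{eq:super}) again gives the bound on $\KTG$.
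The size bound follows from $\sum_\Omega m_\Omega\ln(|\Omega|/m_\Omega)\le m\ln(n/m)$, which holds by concavity of the logarithm.
\end{proof}

For bounded patch size, vertex degree, $k$ and $p$, this requires $O(n)$ independent computations of bounded size.

\section{Examples}\label{sec:ex}

We give three constructions, all with auxiliary matrices and the class $\clK$.
The first separates the new criterion from the local test.
The other two show that the losses in Theorem \ref{thm:main} are necessary.

\subsection{A lattice of hinged bodies}

Stiff bodies that touch in single points are the difficult case studied in \cite{KS}.
We arrange such bodies in the rotating squares pattern \cite{GE}.
The lattice can dilate locally without energy, but a clamped boundary makes it stiff.
This behaviour is known in the physics of twisted lattices, see \cite{SSML}.

Identify $\R^2$ with $\mathbb C$, and let $\mcV=\{1,\dots,L\}^2$, $n=L^2$ and $k=3$.
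A vertex $x$ carries a displacement $u_x\in\mathbb C$ and a rotation $r_x\in\R$, which describe the rigid body mode $\rho_x(z)=u_x+\iu r_x(z-x)$.
Both are set to zero outside $\mcV$.
The kernel vectors are those for which $\rho_x$ is the same for all $x\in\mcV$.
Colour $\mathbb Z^2$ by the parity of the coordinate sum.
For an edge $e=xy$ of $\mathbb Z^2$ with $x$ even, place a hinge at $z_e=x+\zeta(y-x)$, where $\zeta=\frac12+\frac\iu4$.
Define
\begin{equation}\label{eq:hinge}
  \norm{\vv}_{\mA}^2=\sum_{e=xy}|\rho_y(z_e)-\rho_x(z_e)|^2 .
\end{equation}
Each term depends only on the difference of two rigid body modes.
So $\mA$ is an auxiliary matrix, with the matrices $Q^{ij}$ of planar elasticity from \cite{KS} and edge matrices of rank two.
The edges that leave $\mcV$ give the vertex matrices, and we call their endpoints in $\mcV$ boundary vertices.
Summing over the four hinges of a body shows $\norm{\vv_x}_{D_x}^2=4|u_x|^2+\frac54r_x^2$.

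\begin{theorem}\label{thm:hinge}
There is an absolute constant $c$ such that the following holds for (\ref{eq:hinge}).
\begin{enumerate}
\item If $b$ divides $L$, the coarsening into $n/b^2$ squares of $b\times b$ vertices has $\KTG\le cb^2$.
\item Every coarsening that passes the local test with a threshold $\sigma\ge1$ has size at least $n-400\,\sigma\sqrt n$.
\end{enumerate}
\end{theorem}
\begin{proof}
The letter $c$ denotes absolute constants.
For $e=xy$ with $x$ even, set
\[
  g_e=\frac{u_y-u_x}{y-x},\qquad h_e=\iu(\zeta r_x+\bar\zeta r_y).
\]
Since $1-\zeta=\bar\zeta$, the term of $e$ in (\ref{eq:hinge}) is $|g_e-h_e|^2$.

Consider a unit square of $\mathbb Z^2$ with corners labelled $1,2,3,4$ counterclockwise, where $1$ and $3$ are even.
Let $\xi^2$ be the energy of its four sides.
The differences of $u$ around the square add up to zero, so $g_{12}+\iu g_{23}-g_{34}-\iu g_{41}=0$.
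The same combination of the $h_e$ equals
\[
  \iu\bigl[(1-\iu)\zeta\,(r_1-r_3)+(1+\iu)\bar\zeta\,(r_2-r_4)\bigr].
\]
The numbers $(1-\iu)\zeta=(3-\iu)/4$ and $(1+\iu)\bar\zeta=(3+\iu)/4$ are linearly independent over $\R$.
Hence $|r_1-r_3|+|r_2-r_4|\le c\xi$.
So the four $h_e$ differ by at most $c\xi$, and therefore so do the four $g_e$.

Next consider the signed area
\[
  J=\tfrac12\Imag\bigl(\overline{(u_3-u_1)}\,(u_4-u_2)\bigr)
   =\tfrac12\Imag(\bar u_1u_2+\bar u_2u_3+\bar u_3u_4+\bar u_4u_1).
\]
By the first expression, $J=\frac12\Imag\bigl(\overline{(g_{12}+\iu g_{23})}\,(\iu g_{23}-g_{34})\bigr)$.
This quadratic form equals $|g|^2$ when all $g_e$ equal $g$.
It follows that $J\ge\frac12|g_e|^2-c\xi^2$ for each side $e$ of the square.
By the second expression, the sum of $J$ over all squares is zero, since $u$ has finite support and every edge occurs once in each direction.
We conclude that $\sum_e|g_e|^2\le c\norm{\vv}_{\mA}^2$, and then also $\sum_e|h_e|^2\le c\norm{\vv}_{\mA}^2$.
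As $\zeta$ and $\bar\zeta$ are linearly independent over $\R$,
\[
  \sum_{e=xy}|u_x-u_y|^2+\sum_xr_x^2\le c\norm{\vv}_{\mA}^2 .
\]
On each $b\times b$ square, approximate $\vv$ by the translation given by the mean of $u$.
The discrete Poincar\'e inequality now gives the first claim.

For the second claim, let $u_x=x$ on $\mcV$, with $r_x=-2$ at even and $r_x=2$ at odd vertices.
Then $g_e=h_e=1$ on all edges inside $\mcV$.
So this vector has local energy zero on every set $C$ without boundary vertices.
It does not agree with a kernel vector on any two vertices, because the difference quotients of a rigid body mode are imaginary.
Hence an agglomerate without boundary vertices has $\mu_g=\infty$ unless it is a single vertex.
Moreover, $\mcD$ contains only boundary vertices, since $\mA_{\{x\}}=0$ for all others.

Now let $\alpha$ be an agglomerate whose set $C$ contains $j\ge1$ boundary vertices.
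Take $r=0$, and let $u$ be a real centred Gaussian vector on $\mcV$ with covariance $\exp(-|x-y|^2/(2\sigma))$.
Neighbours satisfy $\Ex|u_x-u_y|^2\le1/\sigma$, so
\[
  \Ex\norm{\vv}_{\mA_C}^2\le\sum_{x\in C}\Ex\,e_x(\vv)\le4j+\frac{2|C|}\sigma .
\]
The eigenvalues of the covariance matrix are bounded by its row sums, and thus by $(1+\sqrt{2\pi\sigma})^2\le16\sigma$.
Since $\Pi_\alpha$ has rank three, $\Ex\norm{\vv}_{\mN_\alpha}^2\ge4|C|-3\cdot4\cdot16\sigma$.
The inequality $\mN_\alpha\le\sigma\mA_C$ therefore implies $|C|\le96\sigma+2\sigma j\le98\sigma j$.
There are at most $4L$ boundary vertices.
So these agglomerates and $\mcD$ together contain at most $392\,\sigma L$ vertices, and every other vertex is an agglomerate of its own.
\end{proof}

For every fixed threshold, the coarsening ratio permitted by Theorem \ref{thm:ks} thus tends to $1$ as $n\to\infty$, however the agglomerates are chosen.
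Theorem \ref{thm:alg} with $\sigma=cb^2$ returns $O(n(1+\ln b)/b^2)$ agglomerates with $\KTG=O(b^2)$.
This needs the global program, because the dilation also has energy zero on the interior patches of Corollary \ref{cor:local}.

\subsection{The factor two}

\begin{theorem}
For every $\theta\in(0,1)$ there is a $\rho>0$ with the following property.
There are scalar auxiliary matrices that have a fractional coarsening $t$ in $\clK$ with $\mu_f(t)\le1$ and $n/|t|$ arbitrarily large, and for which every coarsening in $\clK$ of size at most $\rho n$ has $\KTG\ge2-\theta$.
\end{theorem}
\begin{proof}
Let $\mcV=\{1,\dots,q\}^d$, and let $H_j$ be the operator that averages over the $j$-th coordinate.
The matrix
\[
  \mA=\frac1d\sum_{j=1}^d(I-H_j)+\frac1qI
\]
is a scalar auxiliary matrix with $\mD=I$.
Give each line parallel to a coordinate axis the weight $1/d$.
Then $|t|=n/q$ and $\mN_t=\frac1d\sum_j(I-H_j)\le\mA$.

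The eigenvalues of $\mA$ are $j/d+1/q$ for $0\le j\le d$.
The projection $\Pi$ onto the eigenspace with $j=1$ has rank $d(q-1)$ and entries $\Pi_{xy}=\frac1n\sum_j(q\delta_{x_jy_j}-1)$.
In particular, $\Pi_{xx}-\Pi_{xy}\ge q/n$ for $x\ne y$.

Take a coarsening of size at most $\rho n$.
Turning $\mcD$ into one more agglomerate does not increase $\KTG$.
So we may assume that at most $\rho n+1$ agglomerates $C$ partition $\mcV$.
Then $\mN$ is an orthogonal projection, and
\[
  \tr(\mN\Pi\mN)=\sum_C\frac1{|C|}\sum_{x,y\in C}(\Pi_{xx}-\Pi_{xy})
  \ge\frac qn\sum_C(|C|-1)\ge q\Bigl(1-\rho-\frac1n\Bigr).
\]
As $\Pi$ has rank at most $dq$, there is a unit vector $\bm z$ in the range of $\mN$ with $\bm z^T\Pi\bm z\ge(1-\rho-1/n)/d$.
With $a=(1+1/q)^{-1}$ and $b=(1/d+1/q)^{-1}$ we have $\mA^{-1}\ge aI+(b-a)\Pi$.
Hence
\[
  \KTG=\lambda_{\max}(\mN\mA^{-1}\mN)\ge a+(b-a)\,\frac{1-\rho-1/n}{d}.
\]
For $q\to\infty$ the right hand side tends to $1+(1-1/d)(1-\rho)$.
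Choose $\rho=\theta/3$ and $d\ge3/\theta$.
\end{proof}

The bound (\ref{eq:size}) is $o(n)$ as $n/m\to\infty$, whatever constant stands in front of the logarithm.
So the factor $2$ in Theorem \ref{thm:main} cannot be lowered.

\subsection{The number of agglomerates}

For systems, the choice of agglomerates contains the problem of meeting a family of affine subspaces with few points.

\begin{lemma}\label{lem:pierce}
Let $k\ge2$, and let $U_1,\dots,U_\nu$ be affine subspaces of $\R^k$ that do not contain the origin.
Let $\tau$ be the smallest size of a set of points that meets all of them.
Suppose that finitely many points carry nonnegative weights with sum $m$ such that every $U_j$ has weight at least one.
Then for every $\Gamma>0$ there are a positive definite auxiliary matrix on $2\nu+2$ vertices and a $\sigma>0$ such that, in the class $\clK$,
\begin{enumerate}
\item some fractional coarsening has $|t|\le m$ and $\mu_f(t)\le\sigma$;
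\item every coarsening with $\KTG\le\Gamma\sigma$ has size at least $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vertices are $a$, $b$, and $j,j'$ for $1\le j\le\nu$.
All $Q^{ij}$ and $B_i$ are the identity.
Choose points $y_j=y_{j'}\in U_j$, and points $y_a\ne y_b$ on a line that contains no $y_j$.
On the edges $ab$, $ja$ and $jb$, let the edge matrix be the orthogonal projection whose kernel is spanned by the difference of the two corresponding points.
Let $\Pi_j$ be the orthogonal projection with kernel $U_j-y_j$.
For a parameter $\omega\ge1$, set $E^{jj'}=I+\omega\Pi_j$ and $M^i=\omega^{-1}I$ for all vertices $i$.
Below, $c$ denotes positive constants that do not depend on $\omega$.

Let $\mA_0$ be the matrix obtained by omitting the terms that contain $\omega$.
If $\vv\in\ker\mA_0$, then along each side of the triangle $a,b,j$ the difference of $\vv$ is a multiple of the difference of $y$.
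The triangle is nondegenerate, so the three multiples agree.
Thus $\ker\mA_0$ consists of the vectors $(w+xy_i)_i$ with $w\in\R^k$ and $x\in\R$.
Every $\vv$ can therefore be written as
\[
  \vv_i=w+xy_i+\bm z_i,\qquad |\bm z|^2\le c\norm{\vv}_{\mA_0}^2,\qquad |w|+|x|\le c|\vv| .
\]
For a weighted point $y$, form the agglomerate $\{j,j':y\in U_j\}$, if it is nonempty, with the weight of $y$.
On it, approximate $\vv$ by the constant $w+xy$.
For $i\in\{j,j'\}$ we have $D_i\le\omega\Pi_j+cI$ and $\Pi_j(\vv_i-w-xy)=\Pi_j\bm z_i$.
So the squared error is at most
\[
  c\,(\omega|\bm z|^2+|\vv|^2)\le c\,\omega\norm{\vv}_{\mA}^2 .
\]
The Dirichlet candidate $\{a,b\}$, taken with weight one, satisfies the same bound.
By Remark \ref{rem:trim}, the first claim holds with $\sigma=c\,\omega$.

Now consider a coarsening of size less than $\tau$.
Either some vertex $j$ lies in $\mcD$, or some agglomerate $C$ contains vertices $j$ whose subspaces have no common point.
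Take $\vv_i=y_i$, for which $\norm{\vv}_{\mA}^2\le c/\omega$.
Since $D_j\ge\omega\Pi_j$, the value $\norm{\vv}_{\mN}^2$ is at least $\omega\dist(0,U_j)^2$ in the first case and at least $\omega\min_w\sum_{j\in C}\dist(w,U_j)^2$ in the second.
These are finitely many positive multiples of $\omega$.
Hence $\KTG\ge c\,\omega^2$, which exceeds $\Gamma\sigma$ for large $\omega$.
\end{proof}

\begin{theorem}
Let $\Gamma\ge2$.
In each of the following cases there are a positive definite auxiliary matrix, a $\sigma>0$ and a fractional coarsening in $\clK$ with $|t|\le m$ and $\mu_f(t)\le\sigma$, such that every coarsening in $\clK$ with $\KTG\le\Gamma\sigma$ has size greater than $s$.
\begin{enumerate}
\item $m\ge2$ is any integer, $\theta\in(0,1)$, $n$ is even and sufficiently large in terms of $m$ and $\theta$, $k=m\lceil\ln^2n\rceil$, and $s=(1-\theta)(m-1)\ln n$.
\item $k=2$, the numbers $m$ and $n$ are chosen depending on $\Gamma$, and $s=\Gamma m$.
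\end{enumerate}
\end{theorem}
\begin{proof}
For the first case we use the usual random construction of a set cover gap.
Let $r=\lceil\ln^2n\rceil$ and $\nu=n/2-1$.
Draw $\nu$ independent, uniformly distributed $r$-element subsets $S_j$ of $\{1,\dots,k\}$.
A fixed set of at most $s$ indices is disjoint from $S_j$ with probability at least
\[
  \Bigl(1-\frac s{k-r}\Bigr)^r=\Bigl(1-\frac{(1-\theta)\ln n}r\Bigr)^r\ge n^{-1+\theta/2}
\]
for large $n$.
It therefore meets all $S_j$ with probability at most $\exp(-\nu n^{-1+\theta/2})$, which is less than $2^{-k}$ for large $n$.
So for some choice of the $S_j$, no set of at most $s$ indices meets them all.

Let $U_j$ be the affine hull of the unit vectors with indices in $S_j$.
A point of $U_j$ has nonempty support contained in $S_j$.
Replacing each point by one index of its support shows $\tau>s$.
The weights $1/r$ on the $k$ unit vectors have sum $m$ and give every $U_j$ weight one.
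Lemma \ref{lem:pierce} applies.

For the second case we use Alon's lower bound for weak nets \cite{Alon}.
It states that for every $\Gamma$ there are a finite set $S\subset\R^2$ and an $\eta>0$ with the following property: every subset of the plane that meets all lines containing at least $\eta|S|$ points of $S$ has more than $\Gamma/\eta$ elements.
As $S$ itself is such a subset, $\eta|S|>2$, so there are finitely many of these lines.
Take them as the $U_j$, after a translation that moves them off the origin.
Give each point of $S$ the weight $1/(\eta|S|)$.
Lemma \ref{lem:pierce} applies with $m=1/\eta$ and $\tau>\Gamma m$.
\end{proof}

In the first case $n$ and $k$ do not depend on $\Gamma$.
Since $c_{\eps,k}\to1$ as $\eps\to\infty$, the term $m\ln(n/m)$ in (\ref{eq:size}) has the optimal leading constant among bounds valid for all block sizes, even if the loss in $\KTG$ may depend on $k$ and $n$.

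\section{Conclusions}

We have replaced the local sufficient criterion of \cite{KS} by a convex criterion that is necessary.
It is also sufficient, up to a factor $2+\eps$ in the two-grid constant and, for fixed $\eps$ and block size, a logarithmic factor in the number of agglomerates.
It yields a coarsening algorithm for systems with guarantees on both quantities, and it succeeds on a lattice of hinged bodies where the local test stalls.
The factor $2$ is optimal, and so is the logarithm for unrestricted block size.
For block size two the loss in size is unbounded, but its exact order remains open.
It is also open whether the global guarantee can be reached at a cost comparable to that of the usual setup phase.

\begin{thebibliography}{99}

\bibitem{Alon}
N.~Alon.
A non-linear lower bound for planar epsilon-nets.
\emph{Discrete Comput Geom}, 47:235--244, 2012.

\bibitem{BSS}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
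Twice-Ramanujan sparsifiers.
\emph{SIAM J Comput}, 41:1704--1721, 2012.

\bibitem{BCKFH}
J.~Brannick, F.~Cao, K.~Kahl, R.~D. Falgout, and X.~Hu.
Optimal interpolation and compatible relaxation in classical algebraic multigrid.
\emph{SIAM J Sci Comput}, 40, 2018. arXiv:1703.10240.

\bibitem{aSA}
M.~Brezina, R.~Falgout, S.~MacLachlan, T.~Manteuffel, S.~McCormick, and J.~Ruge.
Adaptive smoothed aggregation ($\alpha$SA).
\emph{SIAM J Sci Comput}, 25:1896--1920, 2004.

\bibitem{DDFZ}
P.~D'Ambra, F.~Durastante, S.~Filippone, and L.~Zikatanov.
Automatic coarsening in algebraic multigrid utilizing quality measures for matching-based aggregations.
arXiv:2001.09969.

\bibitem{DW}
M.~Derezi\'nski and M.~K. Warmuth.
Unbiased estimates for linear regression via volume sampling.
In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem{DRVW}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang.
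Matrix approximation and projective clustering via volume sampling.
\emph{Theory Comput}, 2:225--247, 2006.

\bibitem{FVZ}
R.~D. Falgout, P.~S. Vassilevski, and L.~T. Zikatanov.
On two-grid convergence estimates.
\emph{Numer Linear Algebra Appl}, 12:471--494, 2005.

\bibitem{GE}
J.~N. Grima and K.~E. Evans.
Auxetic behavior from rotating squares.
\emph{J Mater Sci Lett}, 19:1563--1565, 2000.

\bibitem{KT}
J.~Kleinberg and \'E.~Tardos.
Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields.
\emph{J ACM}, 49:616--639, 2002.

\bibitem{KS}
L.~Kogler and J.~Sch\"oberl.
An algebraic multigrid method based on an auxiliary topology with edge matrices.
arXiv:2011.13325, 2020.

\bibitem{KSA}
O.~A. Krzysik, B.~S. Southworth, and H.~Al~Daas.
Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids.
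arXiv:2606.18404, 2026.

\bibitem{LS}
Y.~T. Lee and H.~Sun.
Constructing linear-sized spectral sparsification in almost-linear time.
In \emph{Proc. FOCS}, 2015.

\bibitem{LV}
J.-H. Lin and J.~S. Vitter.
$\epsilon$-approximations with minimum packing constraint violation.
In \emph{Proc. STOC}, 1992.

\bibitem{Loukas}
A.~Loukas.
Graph reduction with spectral and cut guarantees.
\emph{J Mach Learn Res}, 20, 2019. arXiv:1808.10650.

\bibitem{Lovasz}
L.~Lov\'asz.
On the ratio of optimal integral and fractional covers.
\emph{Discrete Math}, 13:383--390, 1975.

\bibitem{NN11}
A.~Napov and Y.~Notay.
Algebraic analysis of aggregation-based multigrid.
\emph{Numer Linear Algebra Appl}, 18:539--564, 2011.

\bibitem{NN12}
A.~Napov and Y.~Notay.
An algebraic multigrid method with guaranteed convergence rate.
\emph{SIAM J Sci Comput}, 34:A1079--A1109, 2012.

\bibitem{SSML}
K.~Sun, A.~Souslov, X.~Mao, and T.~C. Lubensky.
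Surface phonons, elastic response, and conformal invariance in twisted kagome lattices.
\emph{Proc Natl Acad Sci USA}, 109:12369--12374, 2012.

\bibitem{VMB}
P.~Van\v{e}k, J.~Mandel, and M.~Brezina.
Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems.
\emph{Computing}, 56:179--196, 1996.

\bibitem{XZ}
J.~Xu and L.~Zikatanov.
Algebraic multigrid methods.
\emph{Acta Numer}, 26:591--721, 2017.

\bibitem{Young}
N.~E. Young.
K-medians, facility location, and the Chernoff--Wald bound.
In \emph{Proc. SODA}, 2000. arXiv:cs/0205047.

\end{thebibliography}

\end{document}
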